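# The Almost Sure Stepsize Threshold of Equiprobable Pairwise Clock Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random pairwise clock synchronization has one design parameter, the stepsize $\mu$. With $N$ nodes, equiprobable sender/receiver pairs and exact estimates, it is known to converge in mean square exactly when $0<\mu<N/(N-1)$. This paper determines, in the same setting, when individual runs converge. For large $N$, the transition from almost sure convergence to almost sure divergence occurs at
$$\mu=1+\frac{\frac12\log N-\log\log N+O(1)}{N}.$$
The tolerable overcorrection $\mu-1$ thus exceeds the mean-square limit by an unbounded factor. The result follows from matching upper and lower bounds on the Lyapunov exponent near the transition. An explicit convergence condition valid for every $N\ge3$ is also given and evaluated.

**Index Terms**—synchronization, asymmetric gossip, almost sure stability, Lyapunov exponent, voter model

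## I. Introduction

In non-hierarchical synchronization, nodes reach a common clock by correcting toward randomly encountered peers. A node multiplies its measured error by a stepsize $\mu$. It copies its peer when $\mu=1$ and overshoots when $\mu>1$. The largest stable stepsize therefore measures how much gain error a network of copying nodes can tolerate.

Most analyses of this update use second moments. Fagnani and Zampieri studied it as *asymmetric gossip* [2], and showed that mean-square analysis describes the typical behavior of several randomized consensus algorithms in large networks [3]. Brown, Klein and Wang [1] allowed $\mu>1$. They proved that, for equiprobable pairs, the expected squared disagreement decreases if and only if $\mu<N/(N-1)$; see also [4]. An expectation can, however, diverge while almost every run converges.

Almost sure behavior has been studied in related models. Li, Wu and Zhang [5] showed that almost sure consensus under multiplicative Brownian noise needs weaker conditions than mean-square consensus. Separate sufficient conditions for almost sure agreement and divergence are known for networks with repulsion [6] and for sampled-data networks [7]. The closest sharp result is that of Crane and Volkov [8], who computed the Lyapunov exponents of a Gaussian consensus process. Their calculation uses orthogonal invariance, which pairwise updates lack.

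This paper locates the almost sure transition of the equiprobable model of [1], for large $N$, to within $O(1/N)$. To our knowledge, even its order was not previously known. Exact copying reaches consensus after $(N-1)^2$ exchanges on average. With a small overcorrection $\varepsilon=\mu-1$, the squared disagreement expands by about $e^{2N\varepsilon}$ over such a period, but only a fraction of about $N\varepsilon^2$ survives it. The transition occurs where these effects balance. The main work is to prove that cancellations do not make the surviving fraction substantially smaller.

Section II gives the model, and Section III develops the comparison with copying and states the theorems. Section IV evaluates the explicit bound, and Section V concludes. The proofs are in the Appendices.

*Notation:* Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. For $x,v\in\mathbb R^N$ with means $\bar x,\bar v$, let $\mathrm{Cov}(x,v)=\frac1N\sum_a(x_a-\bar x)(v_a-\bar v)$, $V(x)=\mathrm{Cov}(x,x)$ and $\mathrm{sp}(x)=\max_a x_a-\min_a x_a$. The standard basis vectors are $e_a$, and $\mathrm E_k$ is expectation given the first $k$ exchanges.

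## II. System Model

There are $N\ge3$ nodes, and $x_i[k]$ is the clock drift of node $i$ in timeslot $k$. In each timeslot an ordered pair $(i,j)$ of distinct nodes is drawn uniformly, independently of the past. Estimates are exact, and only node $i$ updates:
$$x_i[k+1]=x_i[k]+\mu(x_j[k]-x_i[k]).\tag{1}$$
The same recursion governs offset compensation when drift differences are neglected, as in [1]. The vector $\beta[k]$ of pairwise differences used there satisfies $\|\beta[k]\|^2=N^2V(x[k])$. The theorems concern an arbitrary fixed nonconstant $x[0]$.

### A. Pathwise Rate

For $\mu\ne1$, the update matrices act invertibly on $\mathbb R^N$ modulo constant vectors. This action is irreducible. Indeed, an invariant subspace containing a nonconstant $x$ contains $(x_j-x_i)e_i$ for all $i,j$, and hence every $e_i$.

By Furstenberg and Kifer [9], under i.i.d. products from a finite irreducible set of invertible matrices, each fixed nonzero vector grows almost surely at the top Lyapunov exponent. Hence
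$$\lambda=\lim_{k\to\infty}\frac1k\log\|\beta[k]\|^2\tag{2}$$
exists almost surely and depends only on $N$ and $\mu$.

## III. Synchronization with Overcorrection

For $\varepsilon=\mu-1>0$, define
$$\delta=\varepsilon\sqrt{N-1},\qquad \theta=\frac{2}{N(N-1)},\qquad \rho=1+\frac{\varepsilon_0}{N+1},$$
where $\varepsilon_0=\min\{\varepsilon,(N-1)^{-1/2}\}$. The *normalized state* is $z[k]=\rho^{-k}x[k]$. The *copying process* $v[k]$ starts at $x[0]$ and uses the same pairs with stepsize one.

### A. Step 1: Removing the Expansion

Suppose $x$ and $v$ are updated with the same pair and with stepsizes $\mu$ and $\nu$. If their $i$th entries change by $\Delta x$ and $\Delta v$, the covariance changes by
$$\frac{\Delta x\,(v_i-\bar v)+\Delta v\,(x_i-\bar x)}{N}+\frac{N-1}{N^2}\Delta x\,\Delta v.$$
Averaging over the pair gives
$$\mathrm E\,\mathrm{Cov}(x',v')=\Big(1-\frac{\mu+\nu}{N-1}+\frac{2\mu\nu}{N}\Big)\mathrm{Cov}(x,v).\tag{3}$$
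The case $\nu=\mu$ is the mean-square calculation of [1].

Assume $\delta<1$, so that $\varepsilon_0=\varepsilon$. The factor in (3) is $1-\theta$ for stepsizes $(1,1)$ and $\rho(1-\theta)$ for $(\mu,1)$. The residual $y=z-v$ therefore satisfies
$$\begin{aligned}\mathrm E_kV(z[k+1])&=(1-\theta+\kappa)V(z[k]),\\ \mathrm E_kV(y[k+1])&=(1-\theta)V(y[k])+\kappa V(z[k]),\end{aligned}\tag{4}$$
where
$$\kappa=\frac{\varepsilon^2}{\rho^2}\Big(\frac2N-\frac{1-\theta}{(N+1)^2}\Big)\in[0,\theta\delta^2].$$

### B. Step 2: Restarting at Copying Consensus

Give each node its own label, and let $i$ adopt the label of $j$ at each exchange. This is the voter model on the complete graph, or Moran model [10]. Let $S$ and $T$ be the first times at which two labels and one label remain, respectively.

Since $v[T]$ is constant, $V(z[T])=V(y[T])$. At time $T$ we issue fresh labels and restart the comparison from $z[T]$. Repeating this gives times $0=T_0<T_1<\cdots$ that divide the pair sequence into i.i.d. *blocks*.

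### C. Convergence Analysis

The first theorem applies to networks of every size.

**Theorem 1 (Explicit Rate Bound).** *Given the model of Section II with $\varepsilon>0$ and $\delta<1$,*
$$\lambda\le2\log\Big(1+\frac{\varepsilon}{N+1}\Big)+\frac{1}{(N-1)^2}\log\frac{\delta^2}{1-\delta^2}.$$

Appendix B contains the proof. The next theorem shows that this bound loses only a constant per block.

**Theorem 2 (Sharp Rate).** *There are absolute constants $C,N_0$ such that, given the model of Section II with $N\ge N_0$ and $N^{-1}\le\varepsilon\le N^{-2/3}$,*
$$\big|(N-1)^2\lambda-2N\varepsilon-\log(N\varepsilon^2)\big|\le C.$$

The proof, in Appendix D, uses a measure of disagreement developed in Appendix C. That measure also handles larger stepsizes.

**Theorem 3 (Almost Sure Threshold).** *Let*
$$\mu_N=1+\frac{\frac12\log N-\log\log N}{N}.$$
*There are absolute constants $C,N_0$ such that, given the model of Section II with $N\ge N_0$, the following hold.*

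1. *If $0<\mu\le\mu_N-C/N$, then almost surely all $x_i[k]$ converge exponentially to a common finite limit.*
2. *If $\mu\ge\mu_N+C/N$, then almost surely $\|\beta[k]\|\to\infty$ exponentially.*

Appendix E contains the proof.

### D. Discussion

One might try to recover $\mu_N$ from a moment of lower order than two. No fixed order suffices.

**Theorem 4 (Divergence of Moments).** *Given the model of Section II, $0<p<2$ and $\mu^p>N/(N-2)$, the moment $\mathrm E\|\beta[k]\|^p$ grows exponentially.*

Appendix F contains the proof. For example, take $\mu=1+(\log N)/(4N)$ with $N$ large. Almost every run synchronizes, yet every moment of order at least $9/\log N$ diverges. The additional stable range is thus a margin against gain error, within which rare large excursions still occur.

## IV. Numerical Results

By Theorem 1, $(N-1)^2\lambda$ is at most
$$B=\frac{2(N-1)^2\varepsilon}{N+1}+\log\frac{\delta^2}{1-\delta^2}.$$
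The table evaluates this formula and involves no simulation. Each listed stepsize gives mean-square divergence and almost sure convergence.

| $N$ | Mean-square limit on $N\varepsilon$ | Chosen $N\varepsilon$ | Upper bound on $B$ |
|---|---|---|---|
| $10$ | 1.11 | 1.2 | −0.13 |
| $10^2$ | 1.01 | 1.7 | −0.22 |
| $10^3$ | 1.00 | 2.5 | −0.08 |
| $10^4$ | 1.00 | 3.3 | −0.22 |
| $10^6$ | 1.00 | 5.2 | −0.11 |

In particular, the equiprobable ten-node network of [1] synchronizes almost surely at $\mu=1.12>10/9$.

## V. Conclusions and Extensions

In large equiprobable networks with exact estimates, individual runs tolerate about $\frac12\log N$ times the overcorrection allowed by mean-square analysis. Questions left open are (i) whether $\lambda$ changes sign only once in the remaining $O(1/N)$ window, (ii) whether the bounded term in the threshold has a limit, and (iii) how the threshold depends on topology, for example in the gateway network of [1].

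## Appendix A: Properties of the Copying Process

The following facts about the Moran model are classical, and a proof is included for completeness. Let $n[k]$ be the vector of label counts, and let $\mathcal N_r$ be the set of count vectors with exactly $r$ nonzero entries.

**Lemma 1.** *We have $\mathrm ET=(N-1)^2$ and $\mathrm P(T>k)\le N^2(1-\theta)^k$. Moreover, $n[S]$ is uniform on $\mathcal N_2$, and for every function $f$,*
$$\mathrm E\sum_{S\le k<T}f(n[k])=\theta^{-1}\mathrm Ef(n[S]).$$

*Proof.* We show by induction that all vectors in $\mathcal N_r$ have the same probability $\pi_k(r)$ at time $k$. This holds at $k=0$.

A vector $n\in\mathcal N_r$ is reached from itself through $\sum_an_a(n_a-1)$ ordered pairs. For $n_a\ge1$ and $b\ne a$, it is reached from $n-e_a+e_b$ through $(n_a-1)(n_b+1)$ pairs. Separating $n_b>0$ from $n_b=0$ and summing gives
$$\pi_{k+1}(r)=\Big(1-\frac{r(r-1)}{N(N-1)}\Big)\pi_k(r)+\frac{(N-r)^2}{N(N-1)}\pi_k(r+1).$$
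This completes the induction. The last term is the probability of entering $\mathcal N_r$ at $n$ in this step, so the entrance state is uniform.

Each $\mathcal N_r$ is entered exactly once. Summing the recursion over $n$ and $k$ shows that, for $r\ge2$, the expected time spent in $\mathcal N_r$ is $N(N-1)/(r(r-1))$, divided equally among its elements. This gives the occupation formula and $\mathrm ET$.

Finally, apply (3) to the indicator vector of each label. The expected number of differently labeled pairs contracts by $1-\theta$ per step, which gives the tail bound. ∎

## Appendix B: Proof of Theorem 1

By (4), $\sum_k\mathrm EV(z[k])=V(x[0])/(\theta-\kappa)$. Also, $V(y[k])-\kappa\sum_{l<k}V(z[l])$ is a supermartingale starting at zero. Optional stopping and Fatou's lemma give
$$\mathrm EV(z[T])=\mathrm EV(y[T])\le\frac{\delta^2}{1-\delta^2}V(x[0]).$$
Iterating over blocks, we obtain
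$$\mathrm EV(z[T_m])\le\Big(\frac{\delta^2}{1-\delta^2}\Big)^mV(x[0]).\tag{5}$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\limsup_m\frac1m\log V(z[T_m])\le\log\frac{\delta^2}{1-\delta^2}.$$
Since $T_m/m\to(N-1)^2$ and $V(x[k])=\rho^{2k}V(z[k])$, the theorem follows from (2). ∎

For later use, summing the second line of (4) gives
$$\sum_k\mathrm EV(y[k])\le\frac{\delta^2}{\theta(1-\delta^2)}V(x[0]).\tag{6}$$

## Appendix C: Properties of the Bounded Disagreement

A few outlying nodes can dominate $V$, so the lower bounds use a bounded measure. Let $g(s)=1-e^{-s^2/2}$ and
$$D(x)=\frac1{N^2}\sum_{a,b}g(x_a-x_b),\qquad Q(x)=1-D(x).$$
With $Z$ standard normal and $\psi(t)=\frac1N\sum_ae^{\mathrm itx_a}$, we have $Q(tx)=\mathrm E|\psi(tZ)|^2$. This is a smoothed concentration function, in the spirit of Esseen's Fourier method [11].

The following properties are elementary.

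- $D(x)\le D(tx)\le t^2D(x)$ for $t\ge1$.
- $D(x)\le V(x)$ and $D(x+y)\le2D(x)+2D(y)$.
- If $\mathrm{sp}(x)\ge1$, then $D(x)\ge c/N$, since each entry is at distance at least $1/2$ from an extreme entry.
- A uniform pair $a\ne b$ satisfies $\mathrm P(|x_a-x_b|\le s)\le3Q(x/s)$.

**Lemma 2.** *Let $x'$ result from one update of $x$, with $\varepsilon>0$. Then*
$$\mathrm ED(x')-D(x)\ge\frac{(1-\frac2N)D(\mu x)-D(x)+cQ(x)^3D(\varepsilon x)}{N-1}.\tag{7}$$
*If $\varepsilon\le1$, then also $|D(x'/\rho)-D(x)|\le3/N$ and*
$$\mathrm ED(x'/\rho)-D(x)\ge\frac cNQ(x)^3D(\varepsilon x)-\frac C{N^2}D(x).\tag{8}$$

*Proof.* Put $W=N^{-3}\sum_{i,j,l}g(\mu x_j-\varepsilon x_i-x_l)$. In this sum the terms with $j=i$ total $N^2D(x)$, and those with $l=i$ total $N^2D(\mu x)$. Removing them gives
$$\mathrm ED(x')-D(x)=\frac2{N-1}\Big(W-D(x)-\frac{D(\mu x)}N\Big).$$
Since $1-W=\mathrm E\,\psi(\mu Z)\psi(-\varepsilon Z)\psi(-Z)$, the arithmetic–geometric mean inequality yields
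$$2W\ge D(\mu x)+D(x)+\mathrm E\big[|\psi(Z)|^2(1-|\psi(\varepsilon Z)|^2)\big].$$

For $s\ne0$ and $h>0$, the event $1-\cos(sZ)\le h^2g(s)$ places $Z$ within $Ch\min(1,1/|s|)$ of the lattice $(2\pi/s)\mathbb Z$. Its probability is therefore at most $C_0h$, for an absolute constant $C_0$. Taking $h=Q(x)/(2C_0)$ gives
$$\mathrm E\big[|\psi(Z)|^2(1-\cos sZ)\big]\ge h^2g(s)(Q(x)-C_0h)=cQ(x)^3g(s).$$
Averaging over $s=\varepsilon(x_a-x_b)$ proves (7).

For (8), let $f(t)=D(tx/\rho)$. On $[1,2]$ we have $f'\ge0$ and $|f''|\le CD(x)$. Hence
$$f(\mu)-f(1)\ge\varepsilon_0f'(1)-C\varepsilon_0^2D(x),\qquad f(\rho)-f(1)\le\frac{\varepsilon_0f'(1)}{N+1}+\frac{CD(x)}{N^2}.$$
Apply (7) to $x/\rho$ and subtract $D(x)-D(x/\rho)=f(\rho)-f(1)$. The terms in $f'(1)$ have a nonnegative sum. Now (8) follows from $\varepsilon_0^2\le1/(N-1)$, $f(\mu)\le4D(x)$, $Q(x/\rho)\ge Q(x)$ and $D(\varepsilon x/\rho)\ge D(\varepsilon x)/4$.

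Changing one entry changes $D$ by at most $2/N$. Dividing by $\rho$ changes it by at most $\log\rho\le1/N$, because $sg'(s)\le1$. ∎

For the rest of this appendix, $N$ is large and $1/N\le\varepsilon\le1$. Set $k_0=\lfloor N^2/\log^2N\rfloor$ and $\eta=N^{-1/10}$. Define the scale
$$r(x)=\sup\{s>0:D(x/s)\ge1/2\},$$
with $r(x)=0$ if the set is empty. Note that $r(x)\le\mathrm{sp}(x)$.

**Lemma 3.** *If $r(x[0])=1$, then with probability at least $1-e^{-c\log^2N}$,*
$$Q(z[k]/\varepsilon)\le\eta\quad\text{for all }k_0\le k\le2k_0,\tag{9}$$
$$r(z[k])\ge\varepsilon^{k/k_0}\quad\text{for all }k_0\le k\le N^3.\tag{10}$$

*Proof.* The process $D(z[k])$ starts at $1/2$, has conditional drift at least $-C/N^2$, and has increments at most $3/N$ in size. By the maximal Azuma–Hoeffding inequality, it stays above $1/4$ through time $2k_0$, except with probability $e^{-c\log^2N}$.

Let $q_k=Q(z[k]/\varepsilon)$, and let $M_k$ be its martingale part. On the preceding event, (8) shows that $q_k$ has drift at most $-b$, where $b=c\eta^3/N$, whenever $q_k\ge\eta/2$.

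Suppose $q_k>\eta$ for some $k\in[k_0,2k_0]$. Take the smallest $j$ such that $q_l\ge\eta/2$ throughout $[j,k]$. Then
$$M_k-M_j\ge\eta/4+b(k-j)/2.$$
For $j>0$ this follows from $q_j\le\eta/2+3/N$, and for $j=0$ from $bk_0\to\infty$. For each $j<k$, the displayed event has probability at most $e^{-c\eta bN^2}\le e^{-cN^{3/5}}$. A union bound proves (9).

Statement (9) implies $r(z[k])\ge\varepsilon$ on $[k_0,2k_0]$. Applying this after rescaling at successive multiples of $k_0$, with another union bound, proves (10). ∎

To control the exceptional events, put a floor under the scale:
$$R(x)=\max\{r(x),e^{-N^3}\mathrm{sp}(x)\}.$$
Equation (1) and its inverse show that one update multiplies $\mathrm{sp}(x)$ by a factor in $[\varepsilon/2,2]$. It therefore multiplies $\mathrm{sp}(z)$ by a factor in $[\varepsilon/4,2]$, and
$$|\log R(z[k])-\log R(z[0])|\le N^3+k\log(4N).\tag{11}$$

**Lemma 4.** *Let $\tau\ge1$ be a stopping time of the pair sequence with $\mathrm E\tau^2<\infty$, and let $h\le0$. Suppose $\mathrm E\log R(z[\tau])\ge h$ whenever $r(x[0])=R(x[0])=1$. Then*
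$$\lambda\ge2\log\rho+2h/\mathrm E\tau.$$

*Proof.* First consider a start with $r(x[0])<R(x[0])$. Put $t_k=(4/\varepsilon)^k/\mathrm{sp}(x[0])$ and $d_k=D(t_kz[k])$. Since $\mathrm{sp}(t_kz[k])\ge1$, we always have $d_k\ge c/N$. Let $\tau'\ge1$ be the first time that $d_k\ge1/2$.

For $k<\tau'$, apply (8) to $w=t_{k+1}z[k]$, noting that $D(w)\ge D(\varepsilon w)\ge d_k$. If $D(w)\ge3/4$, then $\mathrm E_kd_{k+1}\ge3/4-C/N^2$. Otherwise $Q(w)\ge1/4$, and $\mathrm E_kd_{k+1}\ge(1+c/N)d_k$. In both cases $d_k$ has drift at least $c/N^2$.

Thus $\mathrm E_k(\tau'-k)\le CN^2$ on $\{\tau'>k\}$, so $\tau'$ has a geometric tail uniformly in the start. Since $r(z[\tau'])\ge1/t_{\tau'}$,
$$\mathrm E\log R(z[\tau'])-\log R(x[0])\ge N^3-CN^2\log(4N)\ge0.$$

Now divide time into cycles ending at $\sigma_1<\sigma_2<\cdots$. Use the rule $\tau$ when a cycle starts with $r=R$, and the rule $\tau'$ otherwise. With $\alpha=h/\mathrm E\tau\le0$, scaling shows that $\log R(z[\sigma_j])-\alpha\sigma_j$ is a submartingale. By (11), its increments have uniformly bounded second moments for fixed $N$. The martingale strong law gives
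$$\liminf_j\frac{\log R(z[\sigma_j])-\alpha\sigma_j}{j}\ge0.$$
Since $\sigma_j\ge j$ and $k^{-1}\log R(z[k])\to\lambda/2-\log\rho$, we conclude that $\lambda/2-\log\rho\ge\alpha$. ∎

## Appendix D: Proof of Theorem 2

Here $N$ is large and $N^{-1}\le\varepsilon\le N^{-2/3}$, so $\delta^2\le N^{-1/3}$. Since $2(N-1)^2\log\rho=2N\varepsilon+O(1)$, Theorem 1 gives the upper bound. It remains to prove
$$\lambda\ge2\log\rho+\frac{\log\delta^2-C}{(N-1)^2}.\tag{12}$$
We first show that one block leaves differences of relative size about $\delta$. We then iterate from a convenient initial vector and transfer the estimate to other vectors by symmetry.

**Lemma 5.** *For any $x=x[0]$ and a uniform pair $a\ne b$,*
$$\mathrm EQ(z[T]/\delta)\le C\Big(\mathrm E\min\{1,|x_a-x_b|^{-1/3}\}+N^{-1/6}+\delta^2V(x)\Big).$$

*Proof.* Let $U$ be the absolute difference between the initial values of the two labels present at time $S$. By Lemma 1, $U$ has the law of $|x_a-x_b|$. On $\{U<1\}$ we use $Q\le1$. On $\{U\ge1\}$ set
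$$u=\max\{U^{-1/3},N^{-1/6}\}\le1.$$
For $S\le k\le T$, let $H_k$ be the product of the two label frequencies, and put $q_k=Q(z[k]/\delta)$ and $\phi_k=e^{-H_k/u}$. Below, $\Delta$ denotes the increment from $k$ to $k+1$.

Since $\varepsilon/\delta=(N-1)^{-1/2}$, the properties of $D$ give
$$D(\varepsilon z[k]/\delta)\ge\tfrac12D(\varepsilon v[k]/\delta)-\frac{V(y[k])}{N-1}\ge\frac{cH_k}{Nu^6}-\frac{V(y[k])}{N-1}.$$
Thus, by (8),
$$N^2\mathrm E_k\Delta q\le C-cH_ku^{-6}q_k^3+CV(y[k]).$$

The quantity $H_k$ changes with probability at most $3H_k$, by at most $1/N\le u$, and has drift $-\theta H_k$. Taylor's formula and $|\Delta q|\le3/N$ give
$$N^2\mathrm E_k\Delta\phi\le C\phi_kH_k/u^2,\qquad N^2\mathrm E_k|\Delta q\,\Delta\phi|\le C\phi_kH_k/u.$$
Write $s=q_k/u^2$. Since $Cs-cs^3$ is bounded above for $s\ge0$,
$$\begin{aligned}N^2\mathrm E_k\Delta(q\phi)&\le\phi_k\big[C+CH_k/u+H_k(Cs-cs^3)\big]+CV(y[k])\\&\le Ce^{-H_k/(2u)}+CV(y[k]).\end{aligned}$$

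Sum from $S$ to $T-1$ and use $\phi_T=1$. Lemma 1 and (6) give
$$\mathrm E[q_T;U\ge1]\le C\,\mathrm E[e^{-H_S/(2u)};U\ge1]+C\delta^2V(x).$$
Given the two labels, the count of either at time $S$ is uniform on $\{1,\dots,N-1\}$. The conditional mean of $e^{-H_S/(2u)}$ is therefore at most
$$\frac2{N-1}\sum_{n\ge1}e^{-n/(4Nu)}\le Cu.$$
This proves the lemma. ∎

**Lemma 6.** *Let $m=\lfloor c_1\log N\rfloor$, where $c_1$ is a sufficiently small absolute constant. For an independent uniform pair $a\ne b$, define the random vector $w$ by the linear identity $z_a[T_m]-z_b[T_m]=w^\top x[0]$. Then the law of $w$ is permutation invariant, and*
$$\mathrm P\big(\mathrm{sp}(w)<\delta^mN^{-2}\big)\le N^{-1/144}.$$

*Proof.* Renaming the nodes preserves the law of all pairs and does not change $T_m$. This gives the invariance.

Take $x[0]=(1,\dots,N)^\top/N$, and define
$$U_\ell=\delta^{-\ell}|z_a[T_\ell]-z_b[T_\ell]|,\qquad A_\ell=\sup_{s\ge N^{-1/12}}s^{-1/6}\,\mathrm P(U_\ell\le s).$$
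Then $A_0\le3$. For $s\ge N^{-1/12}$, apply Lemma 5 to $z[T_\ell]/(s\delta^\ell)$ and use (5):
$$\mathrm P(U_{\ell+1}\le s)\le C\Big(\mathrm E\min\{1,(s/U_\ell)^{1/3}\}+N^{-1/6}+2^\ell\delta^2s^{-2}\Big).$$
The expectation equals $\int_0^1\mathrm P(U_\ell\le st^{-3})\,dt$, which is at most $2A_\ell s^{1/6}$. Also $\delta^2s^{-2}\le N^{-1/6}\le s^{1/6}$.

Hence $A_{\ell+1}\le C(A_\ell+2^\ell)$, so $A_m\le N^{1/144}$ when $c_1$ is small. It follows that $\mathrm P(U_m\le N^{-1/12})\le N^{-1/144}$. Finally, the entries of $w$ sum to zero, so $\delta^mU_m=|w^\top x[0]|\le N\,\mathrm{sp}(w)$. ∎

The transfer uses a simple chain argument of Littlewood–Offord type. Related inequalities for random permutations are due to Söze [12] and Pawlowski [13]; see also [14].

**Lemma 7.** *Let $w,x$ be fixed, with $\mathrm{sp}(w)\ge\omega>0$ and $Q(x/s)\le\eta$. For a uniform permutation $\pi$,*
$$\mathrm P\Big(\Big|\sum_lw_lx_{\pi(l)}\Big|\le\omega s/4\Big)\le CN^{-1/30}.$$

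*Proof.* After a possible sign change, at least half of the entries of $w$ lie at least $\omega/2$ below its maximum. Let $L=\lceil N^{1/30}\rceil$. Select one maximizing position and $L-1$ of these lower positions. Except with probability $2L^2\eta$, the values placed at the selected positions are pairwise more than $s$ apart.

Condition on an assignment to the unselected positions for which this holds. Condition also on the relative order of the values at the $L-1$ lower positions. There remain $L$ equally likely arrangements, indexed by the rank of the value at the maximizing position.

Raising that rank by one swaps two consecutive values and increases the sum by more than $\omega s/2$. At most one arrangement therefore gives the stated event. Its probability is at most $1/L+2L^2\eta\le CN^{-1/30}$. ∎

*Proof of (12).* Start with $r(x[0])=R(x[0])=1$. Run $k_0$ exchanges, issue fresh labels, and run $m$ blocks. Let $\tau$ be the total duration. Lemma 1 gives
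$$\mathrm E\tau\ge m(N-1)^2,\qquad \mathrm E\tau^2\le CN^4\log^4N,\qquad \mathrm P(\tau>N^3)\le e^{-c\log^2N}.$$

For a uniform pair, $z_a[\tau]-z_b[\tau]=w^\top z[k_0]$, where $w$ is as in Lemma 6 and is independent of $z[k_0]$. By permutation invariance, we may permute the entries of $w$ uniformly without changing the law of this product. With $s_1=\varepsilon\delta^m/(4N^2)$, statement (9) and Lemmas 6 and 7 give
$$\mathrm P(|z_a[\tau]-z_b[\tau]|\le s_1)\le N^{-c}.$$

Let $G$ be the event that at least nine tenths of the pairs in $z[\tau]$ differ by more than $s_1$. By Markov's inequality, $\mathrm P(G^c)\le10N^{-c}$. On $G$ we have $D(2z[\tau]/s_1)\ge1/2$, so
$$r(z[\tau])\ge s_1/2\ge\delta^mN^{-4}.$$

Let $G'$ be the event that $\tau\le N^3$ and (10) holds. Its complement has probability at most $e^{-c\log^2N}$. Using (10) on $G'\setminus G$ and (11) outside $G'$,
$$\log R(z[\tau])\ge m\log\delta-4\log N-\frac{\tau\log N}{k_0}\mathbf 1_{G^c}-\big(N^3+\tau\log(4N)\big)\mathbf 1_{(G')^c}.$$
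By the Cauchy–Schwarz inequality, the last two terms have expectation $o(1)$, uniformly in $x[0]$ and $\varepsilon$.

Lemma 4 therefore applies with $h=m\log\delta-5\log N<0$. Since $\mathrm E\tau\ge m(N-1)^2$ and $m\ge c\log N$, it gives (12). ∎

## Appendix E: Proof of Theorem 3

We consider four ranges, which together cover all $\mu>0$.

1. If $0<\mu<N/(N-1)$, then $\mathrm EV(x[k])$ decays geometrically by (3). The Borel–Cantelli lemma gives almost sure exponential decay.

2. If $N^{-1}\le\varepsilon\le N^{-2/3}$, Theorem 2 gives $(N-1)^2\lambda=F(N\varepsilon)+O(1)$, where $F(t)=2t+2\log t-\log N$. We have $F'>2$ and $F(\frac12\log N-\log\log N)=O(1)$. Thus $\lambda$ has the sign of $\mu-\mu_N$ whenever $|\mu-\mu_N|\ge C/N$.

3. If $N^{-2/3}\le\varepsilon\le1$, then (10) and (11) show that Lemma 4 applies with $\tau=k_0$ and $h=\log\varepsilon-1$. Hence $\lambda\ge cN^{-5/3}-CN^{-2}\log^3N>0$.

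4. If $\varepsilon>1$, each update has determinant $-\varepsilon$ on the $(N-1)$-dimensional quotient by constants. A product of $k$ updates then has norm at least $\varepsilon^{k/(N-1)}$, so $\lambda>0$.

Whenever $V(x[k])$ decays exponentially, so do the increments in (1). All entries then converge exponentially to a common finite limit. ∎

## Appendix F: Proof of Theorem 4

For $0<p<2$, the integral $F_p(x)=\int_0^\infty D(tx)\,t^{-1-p}\,dt$ is a finite positive multiple of $\sum_{a,b}|x_a-x_b|^p$. Apply (7) to $tx$, discard its last term and integrate:
$$\mathrm EF_p(x')\ge\Big(1+\frac{(1-2/N)\mu^p-1}{N-1}\Big)F_p(x).$$
The factor exceeds one when $\mu^p>N/(N-2)$. For fixed $N$ and $p$, $F_p(x[k])$ is comparable to $\|\beta[k]\|^p$, which proves the theorem. ∎
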